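# Convergence of Retraining when Users Can Leave: Risk Minimization Is the Only Stable Learning Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that is retrained on its own users changes who those users are, because people who are served poorly tend to leave. Distributionally robust optimization (DRO), welfare objectives and parity constraints have all been proposed to control this feedback. We determine which of these rules make retraining settle regardless of how strongly users react. A rule that sees only the pooled data has this property if and only if it minimizes risk over a fixed model class. Every other continuous rule, including DRO, is chaotic for some population of two groups. A welfare objective has the property if and only if it is additively separable, and a parity constraint if and only if it ignores base rates. Under the remaining parity constraints, even finding an approximate equilibrium is PPAD-hard. The oscillations under DRO and parity constraints persist when the population changes arbitrarily slowly.

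## 1 Introduction

Deployed machine learning models are routinely refitted to data from their current users, and the quality of each model decides who supplies the next dataset. A translation service that handles one dialect badly, for instance, loses speakers of that dialect and then has less reason to improve for them. Hashimoto et al. [9] showed that this loop can drive empirical risk minimization (ERM) away from a fair state. They called for learning rules with better stability and proposed DRO. They proved a conditional lower bound on group shares under DRO and observed a unique stable equilibrium in simulation.

This leaves a basic question open: *for which learning rules does the loop come to rest?* An analysis of long-run fairness at equilibrium presupposes an answer. The retraining theorems of performative prediction assume that users react weakly enough for the loop to be a contraction [5, 11, 14]. Beyond that regime there are convergence results for special models and counterexamples for particular algorithms, but to our knowledge no characterization.

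In this paper we give exact characterizations for three families: rules without demographics, rules that aggregate group risks, and rules with a parity constraint. The idea comes from Zhang, Khalili, Tekin and Liu [18]. To show that disparity between two groups worsens over time, they introduced a monotonicity condition under which a growing group is treated better. They verified it by an exchange argument, testing the decision for one population against the decision for another. We show that a weak form of their condition is *necessary* for stability. In each family it forces the rule to be a form of ERM, and the exchange argument then yields an energy function for any number of groups.

The studies closest to ours are [9, 11, 18]. The convergence theorem of [18] concerns two groups and special initial states, and the analysis of ERM equilibria in [9] is local. Jin et al. [11] show by example that fairness mechanisms can disrupt convergence, and design mechanisms that converge under a sensitivity bound. Our conditions are necessary and sufficient, and need neither convexity nor weak feedback. Appendix B discusses further related work.

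Section 2 sets up the model, Section 3 states the results, Section 4 works out an example and Section 5 concludes. The appendices contain a notation table and the proofs.

## 2 Problem Formulation

There are $K$ groups, and $N_k(t)>0$ is the expected size of group $k$ at time $t$. As in [9, 18], we work in the population limit. A learning rule applied to these groups defines a *response map* $L:\mathcal N\to[0,1]^K$, where $L_k(N)$ is the risk of group $k$ under the model trained on population $N$. The domain $\mathcal N$ is $(0,\infty)^K$. When a constraint can be infeasible, $\mathcal N$ may be a smaller open box, and we consider the trajectories that remain in it.

An *environment* consists of arrival rates $\beta_k>0$ and nonincreasing Lipschitz retention functions $\nu_k:[0,1]\to(0,1)$. The population evolves by

$$N_k(t+1)=\nu_k\big(L_k(N(t))\big)\,N_k(t)+\beta_k. \tag{1}$$

Let $n_k(l)=\beta_k/(1-\nu_k(l))$ be the size that group $k$ approaches under constant risk $l$. With $\Delta(t)=N(t+1)-N(t)$, equation (1) becomes

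$$\Delta_k=\big(1-\nu_k(L_k)\big)\big(n_k(L_k)-N_k\big). \tag{2}$$

A trajectory *settles* if $\Delta(t)\to0$. Equivalently, the gap vanishes between the population a model is trained on and the population it would sustain. A response map is *stable* if every trajectory settles in every environment. Stability does not imply that the outcome is fair.

We call an environment *chaotic* if two things hold:

- The map (1) has an invariant segment on which it has orbits of every period and is chaotic in the sense of Li and Yorke [13].
- There is a nonempty open set of initial states from which it does not settle. This remains true after any sufficiently small uniform change of the $\nu_k$, so it also holds for some smooth, strictly decreasing $\nu_k$.

## 3 Analysis of Stability in the Sequential Setting

The following is a weak, many-group version of the condition in [18].

**Monotonicity Condition.** For every $k$, the risk $L_k(N)$ is nonincreasing in $N_k$ when the other sizes are held fixed.

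**Theorem 1. [Risk minimization settles]** Let $\mathcal L\subset[0,1]^K$ be any set and let $\varphi$ be continuous and strictly increasing. Suppose that for all $N$,

$$L(N)\in\arg\min_{L\in\mathcal L}\sum_kN_k\,\varphi(L_k). \tag{3}$$

(a) The response map is stable.

(b) Let $\varphi$ be the identity, and allow $L(N)\in\mathcal L$ to miss the minimum by $\gamma\sum_kN_k$. Then $\frac1T\sum_{t\le T}\|\Delta(t)\|_2^2\le CK(1/T+\gamma)$. The constant $C$ depends only on bounds for the initial sizes, the $n_k$ and their Lipschitz constants.

(c) $N(t)$ converges if $\mathcal L$ is finite. It also converges if $\varphi$ is the identity, $\mathcal L$ is compact and semialgebraic, and each $\nu_k$ is analytic on $[0,1]$ with $\nu_k'<0$.

**Theorem 2. [Monotonicity is necessary]** If $L$ violates the monotonicity condition, some environment has an orbit of period two. If $L$ is also continuous, some environment is chaotic.

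We now close the gap between these two theorems for each family of rules.

### 3.1 Rules without demographics

Let $\mathcal Z$ be a finite set of *atoms*, each a data point or a whole data distribution. Let $\mathcal P$ be the set of full-support distributions on $\mathcal Z$. A *blind rule* is any map $F:\mathcal P\to[0,1]^{\mathcal Z}$, where $F(\mu)$ lists the losses of the model trained on $\mu$. Groups are distributions $P_1,\dots,P_K$ whose supports cover $\mathcal Z$. They induce the response map

$$L_k(N)=\langle P_k,F(\mu)\rangle,\qquad \mu=\frac{\sum_jN_jP_j}{\sum_jN_j}.$$

**Theorem 3. [ERM is the only stable blind rule]** For any blind rule $F$ the following are equivalent.

(a) The response map is stable for every choice of groups.

(b) The monotonicity condition holds for every choice of two groups.

(c) $F$ minimizes risk over a fixed class, namely its own range:

$$\langle\mu,F(\mu)\rangle\le\langle\mu,F(\mu')\rangle\quad\text{for all }\mu,\mu'\in\mathcal P. \tag{4}$$

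Moreover, suppose (4) fails for a pair in an open convex set $U\subset\mathcal P$ on which $F$ is continuous and never gives all atoms the same loss. Then there are two groups and a chaotic environment with $\nu_1=\nu_2$.

The last statement covers the model of [9], in which all groups share one retention function. It applies to their DRO rule already for mean estimation. Take $\mathcal Z=\{0,1\}$, loss $(\theta-z)^2$ and a $\chi^2$-ball of radius $r$. When $p=\mu(1)$ is small, DRO returns $\theta(p)=p+\sqrt{rp(1-p)}$. The risk under $p$ is $(\theta-p)^2+p(1-p)$, and training on a slightly smaller $p'$ lowers it. So (4) fails.

Theorem 3 also shows that stability has a price in fairness. Take a majority atom, a minority atom of share $p$, and two models with losses $(0,1)$ and $(q,q)$. A stable blind rule that ever returns the first model must return it whenever $p<q$. The worst risk is then $1$, although $q$ is available.

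### 3.2 Rules that aggregate group risks

A learner who knows the groups can minimize a functional of the distribution of risk:

$$L(N)\in\arg\min_{L\in\mathcal L}W\Big(\sum_k\frac{N_k}{\sum_jN_j}\,\delta_{L_k}\Big). \tag{5}$$

We assume that $W$ is weakly continuous on the probability measures on $[0,1]$ and strictly increasing under first-order stochastic dominance.

**Theorem 4. [Only separable welfare is stable]** Rule (5) is stable for every $K$ and every compact $\mathcal L$ if and only if $W(Q)=H(\int\varphi\,dQ)$ for continuous, strictly increasing $H$ and $\varphi$. Otherwise it is unstable for some class of two models, however ties are broken.

Thus the power objectives of fair federated learning [12] are stable. The mean plus a small multiple of the variance is not. Indeed, mixing two distributions with equal value and different means raises this objective, which cannot happen for a separable $W$.

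### 3.3 Rules with a parity constraint

Now let the groups in (1) be the cells $(s,j)$ with sensitive attribute $s$ and label $j\in\{0,1\}$. Each cell has a fixed feature distribution and reacts to its own error rate $e_s^j$, a variant simulated in [18]. Let $g_s$ be the current fraction of label $1$ in group $s$, and write $e_s=(e_s^0,e_s^1)$.

The learner minimizes total error over a class $\mathcal L$, subject to $m(g_s,e_s)$ being equal for all $s$. We assume that the statistic $m$ is $C^1$ on $(0,1)^3$ and that $\nabla_em\ne0$ on a dense set.

**Theorem 5. [Only constraints that ignore base rates are stable]**

(a) Any collection of constraints that does not involve the $g_s$ gives a stable response map.

If instead $\partial m/\partial g\neq0$ somewhere, then the following hold.

(b) For two sensitive groups and some convex class, there is a chaotic environment.

(c) There is a constant $\epsilon_m>0$ for which the following problem is PPAD-hard. The input is a polytope $\mathcal L$ given as an affine image of a cube, a piecewise linear environment, and an invariant box on which the fair decision is unique. The task is to find $N$ in the box with $\|\Delta\|_\infty\le\epsilon_m$. Hardness holds with all sizes and slopes bounded in terms of $m$.

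Equal opportunity and equalized odds fall under (a). For them, Theorem 1(b) reaches $\|\Delta\|_\infty\le\epsilon$ within $O(K/\epsilon^2)$ rounds. Statistical parity, predictive parity and equal accuracy fall under (b) and (c).

For statistical parity the mechanism is competition for a quota. Suppose the features reveal the label, all randomized classifiers are allowed, group $a$ is smaller than group $b$, and $g_a>g_b$. At common acceptance rate $r$ the least total error is $N_a|g_a-r|+N_b|g_b-r|$, so the learner takes $r=g_b$. Qualified members of $a$ are then rejected at rate $1-g_b/g_a$, which rises with their number. Theorem 2 applies.

### 3.4 Slow turnover

The cycles in Theorem 2 come from overshooting, so one might hope to remove them by retraining more often. Define the environment *at speed* $h\in(0,1]$ by retention $1-h(1-\nu_k)$ and arrivals $h\beta_k$. This multiplies (2) by $h$.

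We say that $L$ *oscillates at low speed* if there are an environment, a nonempty open set of initial states and $a>0$ with the following property. For all small $h$, trajectories from that set do not settle, and $\limsup_{t,t'\to\infty}\|N(t)-N(t')\|\ge a$.

**Lemma 1.** Let $L$ be differentiable at $N^\circ$, and put $x_k=N_k/N_k^\circ-1$. Suppose that when only $N_1,N_2$ vary,

$$L_k(N)=L_k(N^\circ)-c_k(x_1-x_2)+o(\|x\|),\qquad c_k>0,\quad k=1,2.$$

Then $L$ oscillates at low speed.

Call a locally Lipschitz blind rule *stationary* if $\langle\mu,DF(\mu)v\rangle=0$ at every point of differentiability and for every tangent direction $v$. This is the first-order condition for (4).

**Theorem 6. [Oscillation survives slow turnover]** Let $F$ be a locally Lipschitz blind rule.

(a) If $F$ is stationary, then for any groups and environment, all trajectories settle once $h$ is small enough.

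(b) If $F$ is not stationary, it oscillates at low speed for some two groups.

The response map constructed for Theorem 5(b) also oscillates at low speed.

The DRO rule of Section 3.1 is not stationary, since $\theta(p)>p$ and $\theta'(p)>0$ for small $p$. Frequent retraining therefore does not remove its oscillations.

## 4 An Explicit Example

The proofs tailor the retention functions to the rule. Here we use the standard choice $\nu(l)=1-l$ for both groups, with arrivals $\beta=(8,1)$.

Group 1 always produces the data point $z_1$. Group 2 produces $z_2$ with probability $0.02$ and $z_3$ otherwise. There are two models.

| Model | Losses on $z_1,z_2,z_3$ | Group risks | Sustained sizes |
|---|---|---|---|
| A | $0.3,\ 1,\ 0$ | $0.3,\ 0.02$ | $80/3,\ 50$ |
| B | $0.6,\ 0.2,\ 0.2$ | $0.6,\ 0.2$ | $40/3,\ 5$ |

ERM always picks A, which is better for both groups. Consider instead the DRO rule that minimizes the mean of the worst 2% of losses. If group 2 has share $p$, model A scores $0.3+0.7p$. Model B scores $0.6$ when $p\le0.98$ and less otherwise. With $y=3N_1-4N_2$, the rule therefore picks A when $y>0$ and B when $y<0$.

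The sustained sizes of each model lie strictly inside the other model's region. So every trajectory switches infinitely often and none settles, at any speed.

The swings are also large. At speed $h$,

$$\frac{y(t+1)-y(t)}h=\begin{cases}20-0.84N_1-0.02y&\text{under A},\\ 20-1.2N_1-0.2y&\text{under B}.\end{cases}$$

At a switch, $y=O(h)$. Leaving A thus requires $N_1\ge23.8-O(h)$, and leaving B requires $N_1\le16.7+O(h)$. The size of group 1 crosses this range forever.

## 5 Conclusion

In each of three families of learning rules, retraining is guaranteed to settle exactly when the rule has the form (3). Fairness can be added without losing this guarantee by restricting the model class once and for all, for example by evaluating parity at fixed reference base rates. With group labels, it can also be added through a separable welfare objective.

The results concern memoryless rules and are worst-case over retention functions, which may be steep. We have not proved a slow-turnover version of Theorem 4. Classifying the stable rules for one prescribed retention function also remains open.

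## References

[1] K. Aihara, T. Takabe, M. Toyoda. Chaotic neural networks. *Physics Letters A*, 1990.

[2] I. Anagnostides et al. On the computational complexity of performative prediction. Preprint, 2026.

[3] J. Bolte, A. Daniilidis, A. Lewis. The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. *SIAM Journal on Optimization*, 2007.

[4] F. Brandl, F. Brandt, J. Hofbauer. Welfare maximization entices participation. *Games and Economic Behavior*, 2019.

[5] G. Brown, S. Hod, I. Kalemaj. Performative prediction in a stateful world. *AISTATS*, 2022.

[6] S. Dean, M. Curmei, L. Ratliff, J. Morgenstern, M. Fazel. Emergent specialization from participation dynamics and multi-learner retraining. *AISTATS*, 2024.

[7] A. Deligkas, J. Fearnley, A. Hollender, T. Melissourgos. Pure-Circuit: strong inapproximability for PPAD. *FOCS*, 2022.

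[8] T. Fissler, J. Ziegel. Order-sensitivity and equivariance of scoring functions. *Electronic Journal of Statistics*, 2019.

[9] T. Hashimoto, M. Srivastava, H. Namkoong, P. Liang. Fairness without demographics in repeated loss minimization. *ICML*, 2018.

[10] J. Hopfield. Neurons with graded response have collective computational properties like those of two-state neurons. *PNAS*, 1984.

[11] K. Jin, T. Xie, Y. Liu, X. Zhang. Addressing polarization and unfairness in performative prediction. Preprint, 2024.

[12] T. Li, M. Sanjabi, A. Beirami, V. Smith. Fair resource allocation in federated learning. *ICLR*, 2020.

[13] T.-Y. Li, J. Yorke. Period three implies chaos. *American Mathematical Monthly*, 1975.

[14] J. Perdomo, T. Zrnic, C. Mendler-Dünner, M. Hardt. Performative prediction. *ICML*, 2020.

[15] G. Piliouras, F.-Y. Yu. Multi-agent performative prediction: from global stability and optimality to chaos. *EC*, 2023.

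[16] J. von Neumann, O. Morgenstern. *Theory of Games and Economic Behavior*, 2nd ed., 1947.

[17] H. Wilson, J. Cowan. Excitatory and inhibitory interactions in localized populations of model neurons. *Biophysical Journal*, 1972.

[18] X. Zhang, M. M. Khalili, C. Tekin, M. Liu. Group retention when using machine learning in sequential decision making: the interplay between user dynamics and fairness. *NeurIPS*, 2019.

# Appendix

## A Notation table

| Notation | Description |
|---|---|
| $N_k,\ \Delta_k$ | size of group $k$ and its change in one round |
| $L_k(N)$ | risk of group $k$ under the model trained on $N$ |
| $\beta_k,\ \nu_k$ | arrival rate and retention function |
| $n_k(l)$ | size sustained by constant risk $l$ |
| $F(\mu)$ | loss vector of a blind rule trained on $\mu$ |
| $R(\mu)$ | pooled risk $\langle\mu,F(\mu)\rangle$ |
| $g_s,\ e_s$ | base rate and error rates of sensitive group $s$ |
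| $h$ | speed of turnover |

To *freeze* group $j$ at size $N_j^\circ$ means to set $\nu_j\equiv\frac12$ and $\beta_j=N_j^\circ/2$.

## B Related Work

Perdomo et al. [14] prove that retraining converges for smooth, strongly convex losses and weak feedback, and show that it can fail otherwise. Brown et al. [5] extend the contraction argument to populations with a state. Dean et al. [6] use total risk as a potential when a fixed population divides itself among several learners. Piliouras and Yu [15] prove chaos for exponentiated gradient in a multi-agent model. Anagnostides et al. [2] prove PPAD-hardness of performative stability for general distribution shifts. In Theorem 5(c) the hardness comes from the fairness constraint, since the same retention dynamics without it are covered by Theorem 1.

Several ingredients are borrowed. Besides the exchange argument of [18], the energy in Theorem 1 uses the integral of an inverse response, as in Hopfield's energy [10]. The static step from (b) to (c) in Theorem 3 is a version of known links between participation and welfare maximization [4], and between order sensitivity and consistent scoring [8]. The end of the proof of Theorem 4 is the classical expected utility argument [16]. The interval map in Theorem 2 resembles the neuron of [1], and Lemma 1 uses the excitation and inhibition mechanism of [17]. Our contribution is the resulting classification of learning rules by their dynamics.

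## C Proof of Theorem 1

Normalize $\varphi$ to map $[0,1]$ onto itself. Write $l_k=\varphi(L_k)$ and regard $n_k$ as a continuous nonincreasing function of $l_k$.

Choose $M$ larger than all initial sizes and all $n_k(0)$. By (2), the next size $N_k'$ lies between $N_k$ and $n_k(l_k)$. The trajectory therefore stays in a compact subset of $(0,M)^K$.

Extend $n_k$ affinely to $[-1,0]$ and $[1,2]$, with $n_k(-1)=M$ and $n_k(2)=0$. For $x\in[0,M]$ let $\psi_k(x)=\min\{l:n_k(l)=x\}$. Then $\psi_k(x)>l$ if $x<n_k(l)$, and $\psi_k(x)<l$ if $x>n_k(l)$. Define

$$V(N)=\inf_{L\in\mathcal L}\sum_kN_k\varphi(L_k),\qquad \Phi(N)=V(N)-\sum_k\int_0^{N_k}\psi_k(x)\,dx.$$

Note that $|\Phi|\le2KM$.

The decision made at $N$ is still available at $N'$. This exchange gives

$$V(N')-V(N)\le\sum_kl_k\Delta_k, \tag{6}$$

and hence

$$\Phi(N)-\Phi(N')\ge\sum_kI_k,\qquad I_k=\int_{N_k}^{N_k'}\big(\psi_k(x)-l_k\big)\,dx.$$

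The integrand has the sign of $\Delta_k$, so every $I_k$ is nonnegative.

**(a)** Suppose $|\Delta_k|\ge2\epsilon$. On the half of the interval next to $N_k$ we have $|x-n_k(l_k)|\ge\epsilon$. Uniform continuity of $n_k$ then gives $|\psi_k(x)-l_k|\ge\omega$ for some $\omega=\omega(\epsilon)>0$. So $\Phi$ drops by at least $\epsilon\omega$, which can happen only finitely often.

**(b)** Let $\Lambda$ bound the Lipschitz constants of the extended $n_k$. Then $|\psi_k(x)-l_k|\ge|x-n_k(l_k)|/\Lambda$, and so

$$I_k\ge\frac{|\Delta_k|\,|n_k(l_k)-N_k|}{2\Lambda}\ge\frac{\Delta_k^2}{2\Lambda}. \tag{7}$$

An inexact minimum adds at most $\gamma KM$ to the right side of (6). Summing over time gives $\sum_{t\le T}\|\Delta(t)\|_2^2\le2\Lambda KM(4+\gamma T)$.

**(c)** If $\mathcal L$ is finite, then by (a) and (2) the trajectory approaches a finite set with steps tending to zero. It therefore converges.

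In the second case each $\psi_k$ is Lipschitz and piecewise analytic. So $-\Phi$ is subanalytic and is the sum of a convex function and a $C^1$ function. The vector $\psi(N)-L(N)$ is a subgradient of $-\Phi$ at $N$. Since $L_k=\psi_k(n_k(L_k))$, equation (2) bounds its norm by a constant times $\|\Delta\|$.

We use the Łojasiewicz inequality of [3]. For a continuous subanalytic $f$ and any point $x^*$, there are $\vartheta\in[0,1)$ and $C$ such that $|f(x)-f(x^*)|^\vartheta\le C\|w\|$ for all $x$ near $x^*$ with $f(x)\ne f(x^*)$ and all limiting subgradients $w$ at $x$.

Let $N^*$ be a limit point and let $E_t=\Phi(N(t))-\Phi(N^*)$, which decreases to $0$. If some $E_t=0$, then (7) shows that the trajectory stops. Otherwise, concavity and (7) give, while $N(t)$ is near $N^*$,

$$E_t^{1-\vartheta}-E_{t+1}^{1-\vartheta}\ge(1-\vartheta)E_t^{-\vartheta}\frac{\|\Delta(t)\|^2}{2\Lambda}\ge c\|\Delta(t)\|$$

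for a constant $c>0$. The left side telescopes. Once the trajectory is close enough to $N^*$, it stays near $N^*$ and has finite length. ∎

## D Proof of Theorem 2

Let group $k$ violate the condition, and freeze the other groups at the sizes where it does so. Write $r(x)$ for its risk at size $x$. There are $a<b$ with $r(a)<r(b)$.

**Period two.** By subdividing $[a,b]$ we may assume $b<2a$. Choose $\beta_k\in(b-a,a)$ and set

$$\nu_k(r(a))=\frac{b-\beta_k}{a},\qquad \nu_k(r(b))=\frac{a-\beta_k}{b}.$$

Both values lie in $(0,1)$ and the first is larger, so they extend to a retention function. The size of group $k$ then alternates between $a$ and $b$.

**Chaos.** Let $L$ be continuous, and let $x_3$ be the smallest maximizer of $r$ on $[a,b]$. Then $x_3>a$ and $r<r(x_3)$ on $[a,x_3)$. For small $\epsilon>0$ put

$$x_1=x_3-3\epsilon,\quad x_2=x_3-\epsilon,\quad \beta_k=\frac{x_3+\epsilon}2,\quad \nu_-=\frac12-\frac{7\epsilon}{2x_3}.$$

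Choose $r',r''$ with $\max\{r(x_1),r(x_2)\}<r'<r''<r(x_3)$. Let $\nu_k$ equal $\frac12$ below $r'$, equal $\nu_-$ above $r''$, and be linear in between. Substitution in (1) gives $x_1\mapsto x_2\mapsto x_3\mapsto x_1$.

The interval $J=[\beta_k/(1-\nu_-),\,2\beta_k]$ is invariant by (2). It contains this orbit and shrinks to $x_3$ as $\epsilon\to0$. By [13], a continuous interval map with a point of period three has points of every period and an uncountable scrambled set.

Near each point of the orbit, all retention rates are constant and at most $\frac12$. So (1) maps a small sup-norm ball around each point into the ball of half that radius around the next. After a small uniform change of the retention functions, the three disjoint balls are still mapped cyclically into one another. No trajectory starting in them settles. ∎

**Remark.** Suppose $K=2$ and the two risks differ at the state where $N_k=x_3$. For small $\epsilon$, the other group's risk then stays away from $[r',r'']$ on a neighborhood of the invariant segment. Give that group the same retention function, which is constant at its risks, and choose its arrival rate to keep its size fixed. The proof is unchanged, and now $\nu_1=\nu_2$.

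## E Proof of Theorem 3

Theorem 1 shows that (c) implies (a), and Theorem 2 shows that (a) implies (b).

To see that (b) implies (c), take $\mu\ne\mu'$ and, for small $\epsilon>0$, the groups

$$P_1=\mu+\epsilon(\mu-\mu'),\qquad P_2=\mu'+\epsilon(\mu'-\mu). \tag{8}$$

Fix $N_2=1$. The pooled distribution is $\mu'$ at $N_1=\epsilon/(1+\epsilon)$ and $\mu$ at $N_1=(1+\epsilon)/\epsilon$. Monotonicity gives $\langle P_1,F(\mu)\rangle\le\langle P_1,F(\mu')\rangle$. Letting $\epsilon\to0$ yields (4).

For the last statement, suppose no two groups admit a chaotic environment with $\nu_1=\nu_2$. We show that (4) holds on $U$. Call a segment $[\mu',\mu]\subset U$ *transversal* if $\langle\mu-\mu',F(\cdot)\rangle$ does not vanish on it.

**Step 1: transversal segments.** On such a segment the two groups (8) have different risks. By the remark in Appendix D, the risk of group 1 cannot be higher at $\mu$ than at $\mu'$. Letting $\epsilon\to0$ gives (4) for this pair, and by symmetry for the reversed pair. Hence

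$$\langle\mu-\mu',F(\mu)\rangle\le R(\mu)-R(\mu')\le\langle\mu-\mu',F(\mu')\rangle. \tag{9}$$

**Step 2: $R$ is $C^1$.** Fix $\mu\in U$. The vector $F(\mu)$ is not constant, so the tangent space $\{v:\sum_zv_z=0\}$ has a basis of vectors with $\langle v,F(\mu)\rangle\ne0$. Short segments near $\mu$ in these directions are transversal. By (9), the partial derivatives of $R$ in these directions exist near $\mu$ and equal the continuous functions $\langle v,F\rangle$. So $R$ is $C^1$ on $U$, with $DR(\mu)v=\langle v,F(\mu)\rangle$ for every tangent $v$.

**Step 3: $R$ is concave.** Along any segment, the derivative of $R$ is continuous. By (9) it is nonincreasing on each interval where it has no zero. If it had a net increase somewhere, the intermediate value theorem would give a net increase on an interval with no zero. So it is nonincreasing throughout.

Concavity now gives $R(\mu)\le R(\mu')+\langle\mu-\mu',F(\mu')\rangle=\langle\mu,F(\mu')\rangle$ on $U$, contradicting the hypothesis. ∎

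## F Proof of Theorem 4

If $W=H(\int\varphi\,dQ)$, then (5) is (3) and Theorem 1 applies.

Conversely, suppose every class of two models is stable for some way of breaking ties. Let $Q,Q'$ be finitely supported, $x\in[0,1]$ and $s\in(0,1)$. We claim that

$$W(Q)\le W(Q')\ \Longrightarrow\ W\big(sQ+(1-s)\delta_x\big)\le W\big(sQ'+(1-s)\delta_x\big). \tag{10}$$

First let $W(Q)<W(Q')$ and suppose the conclusion fails. For each atom $(u,u')$ of $Q\otimes Q'$, create a group whose size is that atom's mass, with risk $u$ under model A and $u'$ under model B. Add one more group with risks $x_A<x_B$, both close to $x$.

By continuity, the rule strictly prefers A when this group is small, and strictly prefers B when its share is $1-s$. Its risk rises as it grows, so Theorem 2 contradicts stability.

Next let $W(Q)=W(Q')$. If $Q=\delta_0$, then $Q'=\delta_0$ and there is nothing to prove. Otherwise apply the strict case to $(1-\epsilon)Q+\epsilon\delta_0$ and let $\epsilon\to0$. This proves (10).

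Applying (10) in both directions, one atom at a time, shows that equality of $W$ is preserved under mixing with any finitely supported measure. Define

$$H(p)=W\big((1-p)\delta_0+p\delta_1\big),\qquad \varphi(x)=H^{-1}\big(W(\delta_x)\big).$$

Both functions are continuous and strictly increasing. In a finitely supported $Q$, replace each $\delta_x$ in turn by $(1-\varphi(x))\delta_0+\varphi(x)\delta_1$. No replacement changes $W$, so $W(Q)=H(\int\varphi\,dQ)$. Continuity extends this to all $Q$. ∎

## G Proof of Theorem 5

**(a)** The feasible set does not depend on $N$, so Theorem 1 applies.

For (b) and (c), choose a rational point $(g^\circ,e^\circ)$ at which $\partial_gm\neq0$ and $\nabla_em\ne0$. Such points exist because these conditions define a nonempty open set. The *nominal* cell sizes in each sensitive group are $1-g^\circ$ and $g^\circ$. All error vectors below can be realized by randomized classifiers on features that identify the cell.

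**(b)** Choose $v\in(0,\infty)^2$ with $\nabla_em\cdot v\ne0$. Take the class

$$e_a=e^\circ+\theta v,\qquad e_b=e^\circ,\qquad|\theta|\le\theta_0,$$

with $\theta_0$ small. By the implicit function theorem, near the nominal sizes there is exactly one feasible $\theta$. It is a $C^1$ function of $(g_a,g_b)$, with $\partial\theta/\partial g_a\ne0$.

The base rate $g_a$ depends only on the ratio of the two cells of $a$, with nonzero derivative. So growth of one cell lowers both error rates of $a$, and growth of the other raises both. The latter cell violates the monotonicity condition, and Theorem 2 applies. These two cells also satisfy the hypothesis of Lemma 1.

**(c)** We reduce from Pure-Circuit, which is PPAD-complete [7]. An instance has nodes $1,\dots,S$, each the output of exactly one gate. The task is to assign values in $\{0,1,\bot\}$ subject to two kinds of gates:

- A NOR gate has two inputs. Its output must be $1$ if both inputs are $0$, and $0$ if some input is $1$.
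- A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.

*The class.* Fix $j$ with $\partial m/\partial e^j\neq0$ at $(g^\circ,e^\circ)$. Use one sensitive group per node, and a reference group whose errors are always $e^\circ$. The cell $(s,1-j)$ of node $s$ is *active*. Its size is $1+\eta x_s$ times nominal, with $x_s\in[0,1]$. All other cells are frozen at nominal size. This defines the box.

For $\theta\in[-1,2]^S$, let

$$e_s^j=(e^\circ)^j+\eta\kappa\theta_s,\qquad e_s^{1-j}=(e^\circ)^{1-j}+\eta^2T_s(\theta).$$

The linear form $T_s$ and an interval $J_s$ are given below.

| Node $s$ | $T_s(\theta)$ | $J_s$ |
|---|---|---|
| output of NOR on $u,w$ | $\theta_u+\theta_w$ | $[0.4,\,0.6]$ |
| first output of PURIFY on $u$ | $-\theta_u$ | $[-0.4,\,-0.2]$ |
| second output of PURIFY on $u$ | $-\theta_u$ | $[-0.8,\,-0.6]$ |

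*The fair decision.* After division by $\eta$, the constraint for node $s$ reads

$$c_1x_s+c_2\kappa\theta_s+\rho_s(x,\theta)=0,$$

where $c_1,c_2\ne0$ depend only on $m$ and the chosen point. Since $m$ is $C^1$, both $|\rho_s|$ and $\|\nabla_\theta\rho_s\|_1$ tend to $0$ with $\eta$, uniformly over instances.

Choose a rational $\kappa$ with $|c_1/(c_2\kappa)+1|\le0.005$, and then a small rational $\eta$. The map $\theta\mapsto-(c_1x+\rho)/(c_2\kappa)$ is a sup-norm contraction of the cube. So exactly one $\theta$ is feasible, and it satisfies $\|\theta-x\|_\infty\le0.01$.

*The environment.* Give each active cell arrivals equal to half its nominal size. Let its retention be $1-\frac1{2(1+\eta)}$ when $T_s$ is to the left of $J_s$, be $\frac12$ when $T_s$ is to the right, and be linear on $J_s$. This is a nonincreasing function of the cell's own error rate. The sustained value of $x_s$ is $1$ on the left and $0$ on the right, so the box is invariant.

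*Decoding.* By (2), for a small constant $\epsilon_m$, the bound $\|\Delta\|_\infty\le\epsilon_m$ puts each $x_s$ within $0.1$ of its sustained value. Read $x_s\le0.1$ as $0$, read $x_s\ge0.9$ as $1$, and read anything else as $\bot$.

For NOR, two inputs $0$ give $T_s\le0.22$, and an input $1$ gives $T_s\ge0.88$. For PURIFY, input $0$ gives $T_s\ge-0.11$, and input $1$ gives $T_s\le-0.89$. In each case the outputs are as required. The two PURIFY intervals are disjoint, so at least one output always lies in $\{0,1\}$. ∎

## H Proof of Lemma 1

Freeze all groups other than 1 and 2, and start them within $\epsilon^2$ of their sizes in $N^\circ$. Let $\sigma(u)=\max\{-1,\min\{1,u\}\}$, $d_1=\frac12$ and $d_2=\frac14$. For $k=1,2$ set

$$\beta_k=d_kN_k^\circ,\qquad 1-\nu_k(l)=d_k\Big[1-4\epsilon\,\sigma\Big(\frac{L_k(N^\circ)-l}{\epsilon c_k}\Big)\Big].$$

For small $\epsilon$ this is an environment. Put $\xi=(x_1,x_2)/\epsilon$, and let $\sigma_k$ be the value of $\sigma$ above at the current risk. At speed $h$,

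$$\xi_k'=(1-hd_k)\xi_k+hd_k\cdot4\sigma_k(1+\epsilon\xi_k).$$

The square $B=[-5,5]^2$ is therefore invariant when $\epsilon\le\frac1{20}$. By differentiability, on $B$ we have

$$\xi'=\xi+h\big(G(\xi)+E\big),\qquad G_k(\xi)=d_k\big(4\sigma(\xi_1-\xi_2)-\xi_k\big),$$

where $\sup\|E\|\to0$ as $\epsilon\to0$, independently of $h$.

A zero of $G$ has $\xi_1=\xi_2$, so the origin is the only one. Near the origin $G$ is linear, with matrix

$$\begin{pmatrix}3/2&-2\\1&-5/4\end{pmatrix}.$$

Its trace is $\frac14$ and its determinant is $\frac18$, so both eigenvalues have positive real part. Hence there is a positive definite quadratic form $q$ with $\nabla q\cdot G=\|\xi\|^2$ on some ellipse $\{q\le2\rho\}\subset B$.

For small $\epsilon$ and $h$, every step from the annulus $\{\rho\le q\le2\rho\}$ increases $q$, and no step jumps across the annulus. So $A=B\cap\{q\ge\rho\}$ is invariant.

On $A$ we have $\|G\|\ge\gamma$ for some $\gamma>0$. Fix $\epsilon$ so small that also $\|E\|\le\gamma/4$. Every step then has length at least $3h\gamma/4$, so the trajectory does not settle.

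Finally, choose $a_0>0$ so that $G$ changes by at most $\gamma/4$ over distances up to $a_0$. While the trajectory stays within $a_0$ of $\xi(t)$, each step advances at least $h\gamma/2$ in the direction of $G(\xi(t))$. It must therefore leave that ball. This holds for every $t$, so we may take $a=\epsilon a_0\min\{N_1^\circ,N_2^\circ\}$. ∎

## I Proof of Theorem 6

**(a)** The function $R$ is locally Lipschitz. By Rademacher's theorem and stationarity, $DR(\mu)v=\langle v,F(\mu)\rangle$ almost everywhere. The right side is continuous, so $R$ is $C^1$ and the identity holds everywhere. The function $V(N)=(\sum_jN_j)R(\mu)$ then satisfies

$$\frac{\partial V}{\partial N_k}=R(\mu)+\langle P_k-\mu,F(\mu)\rangle=L_k(N).$$

Every trajectory eventually stays in the box $\prod_k[n_k(1)/2,\,2n_k(0)]$, on which $L$ is Lipschitz. There, (6) holds for this $V$ up to an error $C\|\Delta\|^2$.

At speed $h$ we have $|n_k(L_k)-N_k|\ge|\Delta_k|/h$. Define $\Phi$ as in Appendix C, using this $V$ and any $M>2\max_kn_k(0)$. The first inequality in (7) gives

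$$\Phi(N)-\Phi(N')\ge\Big(\frac1{2\Lambda h}-C\Big)\|\Delta\|^2.$$

The constants do not depend on $h$ or on the initial state. For small $h$ the steps are therefore square summable, and the trajectory settles.

**(b)** Choose a point of differentiability $\mu$ and a tangent direction $v$ with $\langle\mu,DF(\mu)v\rangle<0$. Take $P_1=\mu+\tau v$ and $P_2=\mu-\tau v$, with $\tau>0$ so small that both lie in $\mathcal P$ and both $\langle P_k,DF(\mu)v\rangle$ are negative.

The pooled distribution is $\mu+\tau v\,(N_1-N_2)/(N_1+N_2)$. So Lemma 1 applies at $N^\circ=(1,1)$, with $c_k=-\frac\tau2\langle P_k,DF(\mu)v\rangle$.

For the parity constraint, the hypothesis of Lemma 1 was verified in the proof of Theorem 5(b). ∎
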